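# Buyer-Optimal Learning and Pure Bundling without Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells several goods to a buyer who learns about his values from a designed signal. Deb and Roesler showed that, under an exchangeable prior, the buyer's best signal leads to pure bundling, efficient trade and the lowest possible profit. We prove that these conclusions hold exactly for two classes of asymmetric priors. In the first, sufficiently many goods fall into independent categories of bounded size, with bounded values and densities. A random bundle price is then also an optimal informationally robust mechanism. The second class contains the exchangeable priors and any two additively valued goods whose bounded values are independent or negatively affiliated. Some restriction is needed. Pure bundling can fail to be buyer-optimal for three independent goods (under a prior with atoms), and with two positively correlated goods efficiency can fail as well.

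## 1. Introduction

Which selling mechanism will a buyer face if his information is designed in his own interest? Deb and Roesler (2021) give a sharp answer when the prior over his values is exchangeable. The seller offers only the grand bundle, the buyer always takes it, and no other signal leaves the seller with less profit. Their proof uses symmetry to make all posterior estimates equal, which turns many goods into one. They leave asymmetric priors open.

We show that the answer extends well beyond priors for which such a reduction is available.

Our first theorem concerns many goods with values in $[0,1]$. The goods are divided into independent categories of at most $K$ goods, each with a joint density bounded by $K$. Marginals may all differ, and correlation within a category is otherwise unrestricted. Once the number of goods exceeds a threshold that depends only on $K$, efficient pure bundling is exactly buyer-optimal, and random pure bundling is exactly robustly optimal.

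Our second theorem needs neither many goods nor densities. Efficient pure bundling is buyer-optimal for any two additively valued goods whose bounded values are independent or negatively affiliated. Each good may be replaced by a line of exchangeable goods, so this theorem contains that of Deb and Roesler.

Our third theorem marks the limits of the second. Negative affiliation cannot be replaced by positive affiliation, and two independent goods cannot be replaced by three.

The positive results rest on one idea: posterior estimates need not be proportional. It suffices that they lie on a curve along which the grand bundle maximizes virtual surplus. With many goods, buyers with the same total value differ widely in its composition, and a signal can select among them to bend the curve as required. With two negatively dependent goods, we construct a signal under which good news about one good alone is bad news about the other. This keeps both virtual values nonnegative.

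### Related Literature

Roesler and Szentes (2017) find the buyer-optimal signal for one good, and Du (2018) finds the matching robust mechanism. We use their Pareto distribution and his random price.

The published version of Deb and Roesler (2024) shows that it is robustly optimal to bundle goods that can be permuted without changing the prior. Its buyer-optimality theorem assumes exchangeability. Che and Zhong (2025) extend the robustness theorem to priors made of a comonotone common component and mean-zero noise, and condition (i) of our Theorem 2 is modeled on theirs. When they allow several groups of goods, nature chooses the correlation across groups. Here the whole prior is fixed.

Brooks and Du (2024) bound robust profits in general environments using one-dimensional signals and messages. Our Lemmas 1 and 2 are single-buyer versions of their bounds, and we claim no novelty for them. Our contribution lies in constructing signals that attain these bounds with efficient trade, and in the counterexamples.

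Bakos and Brynjolfsson (1999) show that bundling many goods is asymptotically optimal against an informed buyer, whereas Theorem 1 is exact. Pernoud and Yang (2025) study asymmetric goods when the buyer chooses a linear signal simultaneously with the seller's menu.

## 2. The Model

A seller has goods $N=\{1,\dots,n\}$ and no costs. For $z\in\mathbb R^n$, write $\bar z=\sum_i z_i$ and $\|z\|=\max_i|z_i|$.

**Type Space:** The type $\theta\in\mathbb R^n_+$ has a compactly supported prior $F$ with mean $\mu\neq0$. Let $\Theta$ be the convex hull of the support.

**Value Function:** Bundle $b\subseteq N$ is worth $k_b\cdot\theta$, where $k_\emptyset=0$ and $k_N=\mathbf 1$. We assume weak free disposal:
$$\Theta\subseteq C:=\{z: k_b\cdot z\le \bar z\text{ for all }b\}.$$
The set $C$ is a closed convex cone. Deb and Roesler take $k_b=\kappa_b\mathbf 1_b$. Values are *additive* if $k_b=\mathbf 1_b$, in which case $C=\mathbb R^n_+$.

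**Signals:** The buyer privately observes a random variable jointly distributed with $\theta$. Only his posterior mean $s\in\Theta$ matters. We denote its law by $G$.

**Mechanism:** A mechanism is a menu of pairs $(a,t)$, where $a\in\operatorname{conv}\{k_b\}$ represents a lottery and $t$ is its price. Each $s\in\Theta$ must have a best choice, with utility $U(s)=a\cdot s-t\ge0$. *Pure bundling* offers only $N$, at one price, and the option not to buy. Let $\operatorname{Rev}(G)$ be the supremum of expected payments over mechanisms and best responses, and let
$$\pi^*=\inf_G \operatorname{Rev}(G).$$

**Regular Priors:** A prior is *$K$-regular* if $N$ can be partitioned into categories of at most $K$ goods so that the corresponding subvectors of $\theta$ are independent, and each has a density bounded by $K$ on the unit cube.

## 3. The Buyer-Optimal Outcome

**Outcome:** An outcome is a signal together with a mechanism and best response that attain $\operatorname{Rev}(G)$. It is *efficient* if profit and consumer surplus $\mathbb E\,U(s)$ add up to $\bar\mu$. It is *buyer-optimal* if no outcome has higher consumer surplus.

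**Bundling Property:** The bundling property holds if some signal $G^*$ has $\operatorname{Rev}(G^*)=\pi^*$ and $\bar s\ge\pi^*$ almost surely.

This property collects the economic conclusions of Theorem 1 and Corollary 1 of Deb and Roesler (2021). Against $G^*$, pure bundling at price $\pi^*$ is optimal and efficient. No outcome gives the buyer more than $\bar\mu-\pi^*$, so this outcome is buyer-optimal. Consequently, every buyer-optimal outcome is efficient and minimizes profit.

**Theorem 1.** *For every $K$ there is $n_0(K)$ such that the bundling property holds for every $K$-regular prior with $n\ge n_0(K)$ and every value function of Section 2. Moreover:*

1. Price: *$\pi^*$ is the buyer-optimal price of a single good with value $\bar\theta$.*
2. Signal: *$G^*$ can be chosen with support on two line segments. If all the $\theta_i$ are independent, its posterior estimates are comonotone.*

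For the next result, partition $N$ into product lines $N_1$ and $N_2$, where $N_2$ may be empty. Let $Z_j=\sum_{i\in N_j}\theta_i$. We call $Z=(Z_1,Z_2)$ *negatively affiliated* (cf. Karlin and Rinott, 1980) if it has a density $\rho$, with respect to some product measure, such that
$$\rho(z_1,z_2)\rho(z_1',z_2')\le\rho(z_1,z_2')\rho(z_1',z_2)\quad\text{whenever }z\ge z'.\tag{1}$$
Independent variables satisfy (1).

**Theorem 2.** *The bundling property holds if*

- *(i) $\mathbb E[\theta\mid Z]=Z_1\lambda^1+Z_2\lambda^2$, where $\lambda^j\in C$ is a probability vector on $N_j$ (zero if $N_j=\emptyset$);*
- *(ii) bundle $N_j$ is worth $Z_j$, that is, $k_{N_j}=\mathbf 1_{N_j}$;*
- *(iii) $Z$ is negatively affiliated.*

*The posterior estimates under $G^*$ can be taken in the cone spanned by $\lambda^1$ and $\lambda^2$.*

With additive values, (i) and (ii) are automatic for two goods. They also hold whenever the prior is invariant under permutations within each line. Taking $N_2=\emptyset$ and $\lambda^1=\mathbf 1/n$ recovers the theorem of Deb and Roesler, including its non-additive values and its perfectly correlated signal.

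**Theorem 3.** *Let values be additive.*

1. *There is a nonempty weakly open set of priors on $[0,30]^2$ under which some outcome has consumer surplus above $4.5$, while every pure bundling outcome has consumer surplus below $4$. If such a prior has a density, every efficient outcome also has consumer surplus below $4$. The set contains positively affiliated priors with positive densities.*
2. *There is a prior with three independent goods, whose marginals have atoms, under which some outcome gives the buyer strictly more than every pure bundling outcome.*

Theorem 3 is proved in the appendix.

### 3.1. Two bounds on profit

**Lemma 1.** *Let $v:(0,1]\to\Theta$ be Borel, let $R(q)=qv(q)$, and let $Q$ be uniform on $(0,1]$. Suppose that $\Gamma(0+)=0$ and*
$$k_b\cdot(R(q')-R(q))\le\Gamma(q')-\Gamma(q)\quad\text{for all }b\text{ and all }q<q'.$$
*Then no mechanism earns more than $\Gamma(1)$ from a buyer with estimate $v(Q)$. In particular, if all increments of $R$ lie in $C$, no mechanism earns more than $\bar v(1)$.*

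*Proof.* Let $a(q)$, $t(q)$ and $U(q)$ be the allocation, payment and utility of $v(q)$. They are bounded. Incentive compatibility gives $qU(q)\ge R(q)\cdot a(q')-qt(q')$, with equality if $q=q'$. Hence $\Omega(q)=\Gamma(q)-qU(q)$ satisfies
$$(q'-q)\,t(q')\le \Omega(q')-\Omega(q)\quad\text{for }q<q'.$$
Thus $\Omega$ plus a suitable linear function is nondecreasing, and $t\le \Omega'$ almost everywhere. It follows that $\int_0^1t\le \Omega(1)-\Omega(0+)\le\Gamma(1)$. For the last claim take $\Gamma=\bar R$. ∎

A *schedule* is a right-continuous step function $y:[0,\infty)\to\mathbb R^d$ that has finitely many steps and is eventually zero. Put $a(x)=\int_0^xy$. Let $X$ be exponential with mean one. For a bounded random vector $Z\in\mathbb R^d$, define
$$\Phi(y)=\min\mathbb E[Z\cdot y(X)],$$
where the minimum is over couplings of $Z$ and $X$.

**Lemma 2.** *There are continuous, eventually constant prices $t(x)$ with $t(0)=0$ and the following property. If $s$ is any posterior mean of $Z$ and $x(s)$ maximizes $s\cdot a(x)-t(x)$, then $\mathbb E\,t(x(s))\ge\Phi(y)$.*

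*Proof.* By Kantorovich duality with one finite marginal, there is a step function $c$, with the same steps as $y$ and with $\mathbb E\,c(X)=0$, such that
$$\Phi(y)=\mathbb E\,w(Z),\qquad w(z)=\min_x\,[z\cdot y(x)+c(x)].$$
Let $t(x)=e^x\int_x^\infty e^{-r}c(r)\,dr$. Its right derivative is $t-c$. At $x=x(s)$, the right derivative of the buyer's payoff is nonpositive, so $t(x)\ge s\cdot y(x)+c(x)\ge w(s)$. Since $w$ is concave, $\mathbb E\,w(s)\ge\mathbb E\,w(Z)$. ∎

### 3.2. Proof of Theorem 1

Asymptotic notation refers to $n\to\infty$ and is uniform over $K$-regular priors. Let $S=\bar\theta$ have variance $\sigma^2$, distribution function $\bar F$ and density $f$. The density is continuous, being a convolution of bounded densities. Define
$$\beta_i=\operatorname{Cov}(\theta_i,S)/\sigma^2,\qquad \ell(z)=\mu+(z-\bar\mu)\beta,\qquad W=\{z:|z-\bar\mu|\le\sigma\log n\}.$$
Call a vector $m$ *central* if $\|m-\ell(\bar m)\|=o(n^{-1/2})$. For families of vectors, this is required uniformly. Affine combinations of central vectors with bounded coefficients are central. Let $\varphi$ be the standard normal density. The next lemma is proved in the appendix.

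**Lemma 3.** *We have $\bar\mu\asymp\sigma^2\asymp n$ and $\|\beta\|=O(1/n)$, and $\Theta$ contains every $z$ with $\|z-\mu\|\le1/(8K^2)$. Uniformly over (almost all) $z\in W$:*

- *(a) $f(z)=(1+o(1))\,\sigma^{-1}\varphi((z-\bar\mu)/\sigma)$.*
- *(b) The vector $m(z)=\mathbb E[\theta\mid S=z]$ is central.*
- *(c) For all $r\in\mathbb R$ and $\xi,e\in\mathbb R^n$ with $\bar e=0$,*
$$|\xi\cdot e|\le O(\sqrt n)\,\|e\|\;\mathbb E\big[|\xi\cdot\theta-r|\,\big|\,S=z\big].$$

Part (c) allows a signal to alter the composition of a posterior estimate without changing its total.

**Lemma 4.** *Let $J\subseteq W$ be an interval. Let $\gamma:J\to\mathbb R^n$ be Borel, with central values and $\bar\gamma(z)=z$. For large $n$, buyers with $S\in J$ can be randomly marked so that*
$$\mathbb P(\text{marked}\mid S)=\tfrac34,\qquad\mathbb E[\theta\mid S,\text{marked}]=\gamma(S).$$

*Proof.* Let $e=\gamma-m$. Then $\bar e=0$, and $\|e\|=o(n^{-1/2})$ by (b). For bounded Borel $\xi$ and $r$, consider the linear functional
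$$\xi(S)\cdot(\theta-m(S))+r(S)\ \longmapsto\ \mathbb E[\xi(S)\cdot e(S);\,S\in J]$$
on a subspace of $L^1$ of the event $\{S\in J\}$. By (c), it is well defined and has norm at most $1/3$ for large $n$. By the Hahn–Banach theorem it is represented by a function $H(\theta)$ with $|H|\le1/3$. Thus $\mathbb E[H\mid S]=0$ and $\mathbb E[H\theta\mid S]=e(S)$. Mark with probability $\frac34(1+H)$. ∎

We now prove the theorem in four steps.

**Step 1: A cutoff $s^*$ and a price $p\le\pi^*$.**

Let $z=\bar\mu-\sigma\zeta$ with $\frac12\sqrt{\log n}\le\zeta\le2\sqrt{\log n}$, and let $h=\sigma/\zeta$. By (a),
$$f(z-hd)=(1+o(1))\,f(z)\,e^{-d-d^2/(2\zeta^2)}\quad\text{for }z-hd\in W.\tag{2}$$
By Hoeffding's inequality, $\mathbb P(S\notin W)$ vanishes faster than every power of $n$, whereas $hf(z)\ge n^{-3}$. Hence $\bar F(z)\sim hf(z)$ and $\mathbb E(z-S)^+\sim h\bar F(z)$. Consider the equation
$$\mathbb E(z-S)^+=z\big[\bar F(z)+(1-\bar F(z))\log(1-\bar F(z))\big].\tag{3}$$
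Its right side is asymptotic to $\bar\mu\bar F(z)^2/2$. The ratio of the right side to the left is therefore asymptotic to $\bar\mu f(z)/2\asymp\sqrt n\,e^{-\zeta^2/2}$. This tends to infinity at one end of the range of $\zeta$ and to zero at the other. So (3) has a solution $s^*$ in this range.

From now on, $\zeta$ and $h$ refer to $s^*$. Put $q^*=1-\bar F(s^*)$ and $p=q^*s^*$. Then
$$f(s^*)\sim2/\bar\mu,\qquad\zeta^2=\log n+O(1),\qquad s^*-p\sim2h.\tag{4}$$
Equation (3) says that the Pareto measure $pz^{-2}dz$ on $[p,s^*]$, which has mass $\bar F(s^*)$, has the same mean as $S$ on $\{S\le s^*\}$. Equivalently, $\mathbb E\min\{S,s^*\}=p+p\log(s^*/p)$.

Following Du (2018), sell the grand bundle at a random price whose logarithm is uniform on $[\log p,\log s^*]$. By Jensen's inequality, the profit under any signal is
$$\frac{\mathbb E(\min\{\bar s,s^*\}-p)^+}{\log(s^*/p)}\ \ge\ \frac{\mathbb E\min\{S,s^*\}-p}{\log(s^*/p)}=p.\tag{5}$$
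Hence $\pi^*\ge p$.

**Step 2: The signal on $\{S\le s^*\}$.**

The vector $m_0=\mathbb E[\theta\mid S\le s^*]$ is central, by (b) and the tail bound. Let $\lambda=m_0/\bar m_0$ and $g=h\sqrt\zeta=o(\sqrt n)$. Since $\|\lambda\|=O(1/n)$ and
$$\lambda z-\ell(z)=m_0-\ell(\bar m_0)+(z-\bar m_0)(\lambda-\beta),$$
the vector $\lambda z$ is central for $|z-s^*|\le g$.

Apply Lemma 4 on $[s^*-g,s^*]$ with $\gamma(z)=\lambda z$. Tell each marked buyer that he is marked and reveal $S$ to him. Pool all other buyers with $S\le s^*$. The estimates of marked buyers are multiples of $\lambda$. So is the estimate of the pool, because the overall mean is $m_0$.

Let $D'$ denote $(s^*-\bar s)/h$ under this signal, conditional on $S\le s^*$. Let $D$ denote $(s^*-z)/h$ when $z$ follows the normalized Pareto measure. These nonnegative variables have equal means. By (2), $D'$ converges in law to a mixture of a standard exponential, with weight $3/4$, and an atom at $1$. By (4), $D$ has density $\frac12+o(1)$ on an interval $[0,2+o(1)]$.

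We claim that $\mathbb E(t-D')^+\ge\mathbb E(t-D)^+$ for all $t\geq 0$ when $n$ is large.

- For $t\le1$, (2) shows that the left side is at least $(\frac34-o(1))(t-1+e^{-t})\ge(\frac34-o(1))t^2/e$. The right side is at most $(\frac14+o(1))t^2$. The claim follows from $3>e$.
- On $[1,3]$, the difference converges uniformly to $\frac34e^{-t}-\frac14((2-t)^+)^2$. This is positive, since $(2-t)^2e^t\le e$ on $[1,2]$.
- For $t\ge3$, the right side equals $t-\mathbb ED'$, and Jensen's inequality applies.

Thus $D'$ is a mean-preserving spread of $D$. By Strassen (1965), the two can be coupled with $\mathbb E[D'\mid D]=D$. Garble the signal accordingly. The estimate is then $\lambda\bar s$, where $\bar s$ follows the Pareto measure. Label this realization $Q=p/\bar s$. The label has unit density on $[q^*,1]$, and the estimate is $v(q)=\lambda p/q$.

**Step 3: The signal on $\{S>s^*\}$.**

Let $z_1=s^*+g$, and mark buyers on $(s^*,z_1]$ using $\gamma(z)=\lambda z$. Let $B$ be the event that $S>s^*$ and the buyer has not been so marked, and let $m_1=\mathbb E[\theta\mid B]$. The complement of $B$ has probability $o(1)$, has a central mean, and lies in $\{S\le z_1\}$. Hence $m_1$ is central, and $\bar m_1\ge\bar\mu\ge z_1+\sigma$.

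For $z\ge z_1$, let $\gamma(z)$ be the point with coordinate sum $z$ on the line through $\lambda z_1$ and $m_1$. On $[z_1,\bar\mu+3\sigma]$, the coefficients of this affine combination are bounded by $4$. So $\gamma(z)$ is central there. Its slope satisfies
$$\|\gamma'-\beta\|=o(n^{-1/2})/\sigma=o(1/n).\tag{6}$$
Mark buyers on $(z_1,\bar\mu+3\sigma]$ using this $\gamma$.

Given $z_2\in[z_1,\bar\mu+3\sigma]$, reveal the mark and $S$ to marked buyers with $S\in(s^*,z_2]$. Pool all other buyers with $S>s^*$. The pool has probability $q(z_2)$, where
$$q(z)=q^*-\tfrac34\big(\bar F(z)-\bar F(s^*)\big)\ \ge\ q^*/4.$$
Its mean lies on the line through $\lambda z_1$ and $m_1$, because the pool is obtained from $B$ by removing buyers whose estimates lie on that line.

The pool's mean of $S$ is continuous in $z_2$. It equals $\bar m_1>z_2$ when $z_2=z_1$. By Cauchy–Schwarz, it never exceeds $\bar\mu+2\sigma/\sqrt{q^*}<\bar\mu+3\sigma$. We can therefore choose $z_2$ so that the pool's estimate is exactly $\gamma(z_2)$.

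Label the informed buyers $Q=q(S)$, and give the pool independent uniform labels in $(0,q(z_2)]$. Together with Step 2, this defines a uniform signal $Q$. Its estimate $v(Q)$ is continuous in $Q$, lies on two segments, and satisfies $\bar v\ge\bar v(1)=p$.

**Step 4: The seller cannot earn more than $p$.**

The function $R(q)=qv(q)$ is continuous and piecewise continuously differentiable. We show that $R'\in C$. On $(q^*,1)$, $R'=0$. On the pool, $R'=\gamma(z_2)\in\Theta$. In between, at $q=q(z)$,
$$R'=\gamma(z)-\frac{4q(z)}{3f(z)}\,\gamma'(z).$$

For $z\in(s^*,z_1)$, (a) and (4) give $4q(z)/(3f(z))\le(\frac23+o(1))\bar\mu<z$. So $R'$ is a positive multiple of $m_0\in\Theta$.

For $z\in(z_1,z_2)$, note that $f(z_1)/f(s^*)\to\infty$ by (2), and that $f(\bar\mu+3\sigma)\asymp n^{-1/2}$. By (a) and the unimodality of $\varphi$, $nf(z)\to\infty$ uniformly on this interval. With (6), this gives $\|R'-\mu\|=o(1)$, so $R'\in\Theta$ by Lemma 3.

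Lemma 1 now bounds profit by $p$. With Step 1, this shows that $\pi^*=p$ and that the bundling property holds. Both bounds also apply to a seller who can offer only the grand bundle. So $p$ is the minimal profit for the single good $S$, which Roesler and Szentes identify with its buyer-optimal price.

Finally, if the $\theta_i$ are independent, then $\beta_i=\operatorname{Var}(\theta_i)/\sigma^2\asymp1/n$. By (6), both segments increase in every coordinate. ∎

### 3.3. Proof of Theorem 2

We first work with estimates of $Z$. The signal will be nature's reply in a finite version of the seller's robust problem, smoothed as in entropic optimal transport.

**Step 1: A smoothed problem.**

Fix $L>0$ so large that $\mathbb EZ_j\ge(1+L)e^{-L}\max Z_j$ for $j=1,2$. For an integer $m\geq1$, let $\Delta=L/m$ and $\eta=1/m$. For $0\le k\le m$, let $q_k=e^{-k\Delta}$ and $p_k=q_k-q_{k+1}$, where $q_{m+1}=0$. Maximize
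$$D(y,c)=-\eta\,\mathbb E\log\Psi(Z)-\sum_{k=0}^mp_kc^k,\qquad\Psi(z)=\sum_{k=0}^me^{-(z\cdot y^k+c^k)/\eta},$$
over $c\in\mathbb R^{m+1}$ and over $y^0,\dots,y^m\in\mathbb R^2$ satisfying
$$y_j^0\ge\dots\ge y_j^m=0,\qquad\Delta\sum_ky_j^k=1\qquad(j=1,2).$$
A maximizer exists. Indeed, $y$ ranges over a compact set, and we may normalize $\sum p_kc^k=0$. Then $D\le\mathbb E\min_k(Z\cdot y^k+c^k)$, which tends to $-\infty$ as $\|c\|\to\infty$.

Fix a maximizer. Given $Z=z$, send message $k$ with probability $e^{-(z\cdot y^k+c^k)/\eta}/\Psi(z)$. The first-order condition for $c$ says that message $k$ has probability $p_k$. Let $s^k$ be its posterior mean of $Z$, and let $R^k=q_ks^k$. For $k<m$,
$$\partial D/\partial y^k=p_ks^k=(1-e^{-\Delta})R^k.$$
The feasible set for $y_j$ is a simplex with vertices $\mathbf 1_{\{k<l\}}/(l\Delta)$, for $1\le l\le m$. Vertex $l$ has positive weight exactly when $y_j^{l-1}>y_j^l$. By the first-order condition for $y_j$, every such $l$ attains
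$$\alpha_j:=\max_{1\le l\le m}\frac1l\sum_{k<l}R_j^k.$$
In particular, $\Delta\sum_kR_j^ky_j^k=\alpha_j$.

**Step 2: $R_j^k$ is nonincreasing in $k$, so $\alpha_j=R_j^0$.**

By symmetry, take $j=1$. Fix $1\le l\le m$.

Suppose first that $y_1^{l-1}>y_1^l$. Then $l$ attains $\alpha_1$. Comparing with neighboring averages gives $R_1^{l-1}\ge\alpha_1$ and, if $l<m$, also $R_1^l\le\alpha_1$. The latter inequality holds for $l=m$ too, because the choice of $L$ gives
$$L\alpha_1\ge\Delta\sum_{k<m}R_1^k\ge\sum_{k<m}p_ks_1^k=\mathbb EZ_1-R_1^m\ge LR_1^m.$$

Suppose instead that $y_1^{l-1}=y_1^l$. Then the posterior after message $l$ is the posterior after $l-1$ reweighted by a positive nondecreasing function $\psi(Z_2)$. The latter posterior has a density $\tilde\rho$ proportional to $\rho(z)e^{-z\cdot y^{l-1}/\eta}/\Psi(z)$.

Now $\eta^2\partial_1\partial_2\log\Psi(z)$ is the covariance of $y_1^k$ and $y_2^k$ under the distribution of messages given $z$. It is nonnegative, because both sequences are nonincreasing. Hence $\tilde\rho$ satisfies (1). Under $\tilde\rho$, integrating against two copies of the product measure,
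$$4\operatorname{Cov}(Z_1,\psi(Z_2))=\iint(z_1-z_1')\big(\psi(z_2)-\psi(z_2')\big)\big[\tilde\rho(z)\tilde\rho(z')-\tilde\rho(z_1,z_2')\tilde\rho(z_1',z_2)\big]\le0.$$
Thus $s_1^l\le s_1^{l-1}$, and so $R_1^l\le R_1^{l-1}$.

**Step 3: A matching mechanism.**

Regard $y$ as the schedule equal to $y^k$ on $[k\Delta,(k+1)\Delta)$ and to zero on $[L,\infty)$. Then $a(x)\in[0,1]^2$. By (ii), the menu of Lemma 2 is feasible: it allocates line $j$ with probability $a_j(x)$. Hence $\pi^*\ge\Phi(y)$.

Since $-\eta\log\Psi(z)\le z\cdot y^k+c^k$ for every $k$, we have $\Phi(y)\ge D(y,c)$. Moreover, $-\eta\log\Psi(z)$ equals the average of $z\cdot y^k+c^k$ over messages given $z$, minus $\eta$ times their entropy. Therefore
$$\pi^*\ge\Phi(y)\ge\sum_kp_k\,s^k\cdot y^k-\eta\log(m+1)=\frac{1-e^{-\Delta}}\Delta(\alpha_1+\alpha_2)-\frac{\log(m+1)}m.\tag{7}$$

**Step 4: The limit signal.**

Replace message $k$ by a label $Q$ that is uniform on $(q_{k+1},q_k]$. Let $v^m(q)=s^k$ on this interval. By Step 2, $qv^m(q)$ is within a factor $e^\Delta$ of a bounded nondecreasing function, coordinate by coordinate. By Helly's theorem, a subsequence of $v^m$ converges pointwise to some $v$ such that $R(q)=qv(q)$ is nondecreasing. By (7), $\bar v(1)=\lim(\alpha_1+\alpha_2)\le\pi^*$.

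Along a further subsequence, the laws of $(Z,Q)$ converge weakly. The identities $\mathbb E[Z\psi(Q)]=\int_0^1v^m\psi$, for continuous $\psi$, pass to the limit. So $v(Q)=\mathbb E[Z\mid Q]$ under the limit law.

Draw $Q$ from this law, independently of $\theta$ given $Z$. By (i), the estimate of $\theta$ is $v_1(Q)\lambda^1+v_2(Q)\lambda^2$. Since $\lambda^j\in C$, Lemma 1 bounds profit by $\bar v(1)$. This signal therefore has $\operatorname{Rev}=\bar v(1)=\pi^*$.

It remains to show that $\bar v(q_0)\ge\pi^*$ for each $q_0\in(0,1)$. Apply Lemma 1 separately to the events $Q\le q_0$ and $Q>q_0$, rescaling the labels. The lemma applies to the second event because $(q-q_0)v(q)=(1-q_0/q)R(q)$ is nondecreasing. We obtain
$$\pi^*\le q_0\bar v(q_0)+(1-q_0)\pi^*,$$
which is the required inequality. ∎

### 3.4. Consumer surplus with many goods

Deb and Roesler show that consumer surplus per good vanishes for iid values. Since $\bar\mu-\pi^*=\sigma\zeta+(s^*-p)$, equation (4) gives the rate, with heterogeneous goods allowed.

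**Corollary 1.** *For $K$-regular priors, buyer-optimal consumer surplus is $(1+o(1))\sqrt{\operatorname{Var}(\bar\theta)\log n}$ as $n\to\infty$.*

## 4. The Optimal Informationally Robust Mechanism

**Revenue Guarantee:** The guarantee of a mechanism is the infimum of its profit over signals and best responses. No guarantee exceeds $\pi^*$.

**Theorem 4.**

1. *Under the hypotheses of Theorem 1, selling only the grand bundle at a random price guarantees $\pi^*$. This is therefore an optimal informationally robust mechanism.*
2. *Under the hypotheses of Theorem 2, for every $\varepsilon>0$, some totally ordered menu of lotteries over the two lines guarantees at least $\pi^*-\varepsilon$.*

*Proof.* Part 1 is (5). Tie-breaking is irrelevant because the price distribution has no atoms. For part 2, take the menus in Step 3 of the proof of Theorem 2. They are totally ordered because $y\ge0$. Step 4 shows that $\alpha_1+\alpha_2\to\pi^*$ along a subsequence, so $\Phi(y)\to\pi^*$ by (7). ∎

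## 5. Concluding Remarks

Buyer-optimal learning leads to efficient pure bundling in many environments that have no symmetry, but independence alone does not ensure it. Two questions remain. We have not estimated $n_0(K)$, and the threshold implicit in the proof is very large. Also, our three-good example uses atoms. We do not know whether the bundling property holds for every number of independent goods with log-concave densities.

## Appendix A. Proofs Omitted from the Text

### Proof of Lemma 3

Let $\vartheta$ have density at most $M$ on a unit cube. For every vector $\xi$, constant $r$ and Borel function $\psi$,
$$\mathbb E|\xi\cdot\vartheta-r|\ge\frac{\|\xi\|}{4M},\qquad\mathbb E|\xi\cdot\vartheta-\psi(\bar\vartheta)|\ge\frac{\max_i\xi_i-\min_i\xi_i}{16M}.\tag{8}$$
The first bound holds because $\xi\cdot\vartheta$ has density at most $M/\|\xi\|$. For the second, let $\xi_i>\xi_j$ be the extreme coordinates. Fix $\vartheta_i+\vartheta_j\in[0,2]$ and all other coordinates. The event $|\xi\cdot\vartheta-\psi(\bar\vartheta)|\le(\xi_i-\xi_j)/(8M)$ confines $\vartheta_i$ to an interval of length $1/(4M)$. So this event has probability at most $1/2$.

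The first bound, applied to each category, gives $\bar\mu\asymp\sigma^2\asymp n$, and hence $\|\beta\|=O(1/n)$. It also shows that $\xi\cdot(\vartheta-\mathbb E\vartheta)$ reaches $\|\xi\|/(8K)\ge\sum_i|\xi_i|/(8K^2)$ on the support of a category. By separation, $\Theta$ contains the stated cube.

*Parts (a) and (b).* We use Cramér's exponential tilting. Let $\Lambda(\tau)=\log\mathbb Ee^{\tau S}$, and let $\mathbb P_\tau$ have density $e^{\tau S-\Lambda(\tau)}$ with respect to the prior. For $|\tau|\le1$, the categories remain independent, with densities at most $Ke^K$. Thus $\Lambda''\asymp n$ and $\Lambda'''=O(n)$. For $z\in W$, the solution of $\Lambda'(\tau)=z$ satisfies
$$\tau=(z-\bar\mu)/\sigma^2+O(\tau^2)=O(n^{-1/2}\log n).$$

Let $f_\tau$ be the $\mathbb P_\tau$-density of $S$ with at most two categories omitted. We claim that, for $u$ and $u'$ within $O(1)$ of its mean,
$$f_\tau(u)\sim\varphi(0)/\sigma,\qquad f_\tau(u)-f_\tau(u')=o(1/n).\tag{9}$$

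Each category total is bounded and has a bounded density. Its characteristic function $\chi$ therefore satisfies $\int|\chi|^2=O(1)$ and $|\chi(t)|\le e^{-c\min\{t^2,1\}}$, where $c$ denotes positive constants depending only on $K$. The second bound follows by writing $1-|\chi(t)|^2=\mathbb E[1-\cos tY]$, with $Y$ the difference of two independent copies.

Frequencies $|t|>1$ thus contribute $O(e^{-cn})$ to the inversion formula for $f_\tau$. After standardization, the transform of the remaining part converges pointwise to $e^{-t^2/2}$, by the central limit theorem, and is dominated by $e^{-ct^2}$. That part therefore converges uniformly to $\varphi$, and its derivative converges uniformly to $\varphi'$. Since $\varphi'(0)=0$, (9) follows.

With no category omitted, $f(z)=e^{\Lambda(\tau)-\tau z}f_\tau(z)$. Also $\Lambda(\tau)-\tau z=-(z-\bar\mu)^2/(2\sigma^2)+O(n|\tau|^3)$. This proves (a).

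Tilting does not change conditional laws given $S$. By Bayes' rule and (9), the law of any one or two categories given $S=z$ has density $1+o(n^{-1/2})$ with respect to their law under $\mathbb P_\tau$. It therefore has density $1+o(1)$ with respect to their prior law. Part (b) follows from the first of these facts and
$$\mathbb E_\tau\theta_i=\mu_i+\tau\operatorname{Cov}(\theta_i,S)+O(\tau^2)=\ell_i(z)+o(n^{-1/2}).$$

*Part (c).* Pick one good in each category, and order the categories by $\xi_i$ at that good. Let $\xi_0$ be a median of these numbers. Pair the first category with the last, the second with the second last, and so on. A middle category stays alone. Each resulting group $j$ has at most $2K$ goods, and $\xi_0$ lies between the smallest and largest coordinates of $\xi$ on it. Let $\omega_j$ be the difference between those two coordinates.

Let $\theta'$ be a conditionally independent copy of $\theta$ given all group totals. Let $D_j$ be the contribution of group $j$ to $\xi\cdot(\theta-\theta')$. Given the totals, the $D_j$ are independent and symmetric. The inequalities of Khintchine and Jensen give
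$$2\,\mathbb E\big[|\xi\cdot\theta-r|\,\big|\,S\big]\ge\mathbb E\Big[\big|\textstyle\sum_jD_j\big|\,\Big|\,S\Big]\ge c\Big(\textstyle\sum_j\mathbb E\big[|D_j|\,\big|\,S\big]^2\Big)^{1/2}.$$
The conditional law of $D_j$ given the totals depends only on the total of group $j$. By the density comparison above, Jensen's inequality and (8),
$$\mathbb E\big[|D_j|\,\big|\,S=z\big]\ge(1-o(1))\,\mathbb E|D_j|\ge c\,\omega_j.$$
Finally, $\sum_i(\xi_i-\xi_0)^2\le2K\sum_j\omega_j^2$, and $\xi\cdot e=(\xi-\xi_0\mathbf 1)\cdot e$. Cauchy–Schwarz now gives (c). ∎

### Proof of Theorem 3

Both parts use the following bound, in which $a(x)$ may have negative coordinates.

**Lemma 5.** *Let values be additive, let $Z=\theta$, and let $y$ be a schedule with $a(x)\le\mathbf 1$ for all $x$. Then every pure bundling outcome has consumer surplus at most $\bar\mu-\Phi(y)$.*

*Proof.* Let $p>0$ be the bundle price, and take $t$ and $x(s)$ from Lemma 2. Offer the null option together with the pairs
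$$(1-\epsilon)(\mathbf 1,p)+\epsilon\,(a(x),t(x)),\qquad x\ge0.$$
For small $\epsilon>0$, these allocations are feasible and these prices are positive. A buyer with $\bar s\ge p$ is willing to choose $x(s)$, and all others pay at least zero. Optimality of pure bundling therefore implies
$$\mathbb E[t(x(s));\,\bar s\ge p]\le p\,\mathbb P(\bar s\ge p).$$
Also $t(x(s))\le s\cdot a(x(s))\le\bar s$. Thus $\Phi(y)\le\mathbb E\min\{\bar s,p\}=\bar\mu-\mathbb E(\bar s-p)^+$. ∎

**Part 1.** Let $F_0$ put equal mass on $(20,0)$ and $(30,1)$, so $\bar\mu=25.5$. Let $y=(1,-10)/T$ on $[0,T)$, $y=(0,11/2)$ on $[T,T+2)$, and $y=0$ afterward. Then $a\le\mathbf 1$. Under $F_0$ we have $\theta_1-10\theta_2=20$, so
$$\Phi(y)\ge20\,\frac{1-e^{-T}}T+\frac{11}2\Big(e^{-T}-e^{-T-2}-\frac12\Big).$$
This exceeds $21.5$ for small $T$. Since $\Phi(y)$ is weakly continuous in the prior, Lemma 5 gives the bound of $4$ near $F_0$.

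If the prior has a density, both coordinates of $s$ are almost surely positive. An efficient outcome then allocates both goods almost surely, necessarily at a common payment. So it has the same surplus as a pure bundling outcome.

Next, take priors converging to $F_0$. Reveal only whether $\theta_1>25$, and let the seller respond optimally. The two estimates converge to $(20,0)$ and $(30,1)$. Pass to a subsequence along which allocations and payments converge. Separate sales earn $20.5$ in the limit, so the limiting payments satisfy $t_L+t_H\ge41$.

Let the low type receive good 1 with limiting probability $a$, and let $U_H$ be the high type's limiting utility. Then $t_L\le20a$, $t_H\le31-U_H$ and $U_H\ge10a$. Hence $41\le31+U_H$, and limiting consumer surplus is at least $5$. So consumer surplus exceeds $4.5$ on a neighborhood of $F_0$.

Finally, mix equally two isotropic normal laws with the same small variance, centered at the two points and truncated to the square. The mixture is close to $F_0$ and has a positive log-supermodular density.

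**Part 2.** Take $T>0$ small. In this proof, asymptotic notation refers to $T\to0$ unless it involves $\varepsilon$. Since $e^T-e^{-T}>2T$, there is $\delta\in(T,T+T^2)$ with $e^T-e^{-\delta}>T+\delta$.

Let $x_1=T<x_2<x_3=x_2+\delta$. These points divide $[0,\infty)$ into intervals $I_1,\dots,I_4$, each closed on the left. Put $q_k=e^{-x_k}$, $c_k=e^{x_k}$ and
$$\Xi=\mathbb P(X\in I_1\cup I_3)-(T+\delta)q_1.$$
As $x_2\downarrow x_1$, $\Xi$ tends to $e^{-T}(e^T-e^{-\delta}-T-\delta)$, which is positive and $O(T^3)$. Fix $x_2<T+T^2$ so close to $x_1$ that $0<\Xi=O(T^3)$ and
$$\Xi/\delta+q_1-q_2<\Xi/T.\tag{10}$$

*Step 1: Two independent variables.* Let $\varsigma=2(1-e^{-T})$. We define $L\in\{0,1\}$ and $V>0$ conditionally on $X=x$, using a number $\hat\nu$ and a law $\nu$ specified below.

- On $I_1$, $L=1$ with probability $l(x)=(1-e^{x-T})/\varsigma\le\frac12$. If $L=1$, then $V\sim\nu$. If $L=0$, then $V=(e^x-l(x)\hat\nu)/(1-l(x))$.
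- On $I_2$, $L=0$ and $V=e^x$.
- On $I_3$, $V\in\{c_2,c_3\}$ has mean $e^x$. Write $\psi(x)$ for the probability of $c_3$. If $V=c_2$, then $L=0$. If $V=c_3$, then $L=1$ with probability $1/10$.
- On $I_4$, $V=e^{\min\{x,1\}}$, and $L=1$ with probability $l_4:=\mathbb P(L=1\mid X<x_3)$.

Let $P_k=\mathbb P(L=1,X\in I_k)$. Then $P_1\sim T/4$, $P_3\sim T/20$ and $l_4\to3/20$. Define $\hat\nu$ by
$$P_1\hat\nu+P_3c_3=l_4\,\mathbb E[e^X;\,X<x_3].$$
This gives $\hat\nu=1+\frac45T+o(T)$. Since $l(x)=(c_1-e^x)/(2(c_1-1))$, it follows that $0<V<c_1$ when $X\in I_1$ and $L=0$.

Let $M=\mathbb P(V\in\cdot\,,L=0,X<x_3)$, and define
$$P_1\nu=\frac{l_4}{1-l_4}M-P_3\,\delta_{c_3},$$
where $\delta_{c_3}$ is the point mass at $c_3$. Since $M(\{c_3\})=9P_3$, we have $\nu(\{c_3\})\to2/17$, so $\nu$ is nonnegative. The mass and first moment of $M$ are $1-l_4$ times those of $e^X$ on $\{X<x_3\}$. Hence $\nu$ has mass one and mean $\hat\nu$. By construction, $V$ has the same law given $L=1$ as given $L=0$. So $L$ and $V$ are independent.

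Put $\vartheta=(1-\varsigma L,V)$. Then $\mathbb E[\vartheta_2\mid X=x]=e^{\min\{x,1\}}$. Also $\mathbb E[\vartheta_1\mid X=x]$ equals $e^{x-T}$ on $I_1$. Afterward it is nonincreasing, from the value $1$, and stays above $e^{-T}$.

*Step 2: Goods 1 and 2.* Consider the following affine functions of $\vartheta$:
$$f_4=0,\quad f_3=V-c_3,\quad f_2=f_3+V-c_2,\quad f_1=f_2+V-c_1-(2c_3-c_1-c_2)L.$$
For $x\in I_k$, let $\hat y(x)\ge0$ be the gradient of $f_k$ in $\vartheta$. For $j=1,2$, put $W_j=\int_0^\infty\hat y_j>0$, $\theta_j=W_j\vartheta_j$ and $y_j=\hat y_j/W_j$. On $I_k$, the cost $\theta_1y_1+\theta_2y_2$ equals $f_k$ plus a constant.

If $L=0$, then $f_k$ is minimal exactly when $c_{k-1}\le V\le c_k$, where $c_0=0$ and $c_4=\infty$. If $L=1$, then $f_1=3(V-c_3)$. The minimizers are then $k=1$ for $V<c_3$, $k\in\{1,3,4\}$ for $V=c_3$, and $k=4$ for $V>c_3$.

The coupling of Step 1 always selects a minimizer. It therefore minimizes $\mathbb E[\theta_1y_1(X)+\theta_2y_2(X)]$, and every minimizing coupling selects a minimizer almost surely. The conditional means in Step 1 show that the minimum is
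$$\pi_0=W_1e^{-T}+W_2.$$
The events $\{L=0,\ c_1<V<c_2\}$ and $\{V>c_3\}$ have unique minimizers $2$ and $4$, and their probabilities are $\mathbb P(X\in I_2)$ and $\mathbb P(X\in I_4)$. So in every minimizing coupling they coincide with $\{X\in I_2\}$ and $\{X\in I_4\}$.

*Step 3: Good 3 and the bound on pure bundling.* Let $\theta_3=\varepsilon\omega$, where $\omega$ is uniform on $\{0,2\}$ and independent of $(L,V)$. Let $y_3$ equal $1/T$ on $I_1\cup I_3$, $-\delta/(T(x_2-x_1))$ on $I_2$, and zero on $I_4$. Then $a(x)\le\mathbf 1$ for all $x$.

In any coupling that is minimizing for goods 1 and 2, Step 2 shows that $y_3(X)$ is a function of $(L,V)$. Hence $\mathbb E[\omega y_3(X)]=\mathbb E\,y_3(X)\ge q_1+\Xi/T$. As $\varepsilon\to0$, weak limits of minimizing couplings for all three goods are minimizing for the first two. Therefore
$$\Phi(y)\ge\pi_0+\varepsilon(q_1+\Xi/T)-o(\varepsilon).\tag{11}$$

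*Step 4: A better outcome.* Put
$$r=q_1+\Xi/\delta,\qquad p=q_1+\frac{r-q_2}{q_2},\qquad\alpha=\frac{r-q_2}{pq_2}.$$
Then $0<\alpha=O(T^2)$, $(1-\alpha)p=q_1$ and $e^{-\delta}<p<1$. Let $J\in\{0,1\}$ be independent of $(X,L,V)$, with $\mathbb P(J=1)=\alpha$. The signal is $(X,J)$. We will arrange that its estimates $\omega_J(X)$ of $\omega$ are as follows.

| | $I_1$ | $I_2$ | $I_3$ | $I_4$ |
|---|---|---|---|---|
| $\omega_0(x)$ | $pe^x$ | $1/(1-\alpha)$ | $e^{x-x_2}/(1-\alpha)$ | $1$ |
| $\omega_1(x)$ | $0$ | $0$ | $pe^{x-x_2}$ | $1$ |

Their average over $J$, denoted $1+d(x)$, equals $q_1e^x$ on $I_1$, $re^x$ on $I_3$, and $1$ elsewhere. So $d=O(T)$, and $\mathbb E\,d(X)=0$ by the definitions of $r$ and $\Xi$. On $I_1$, $d=-\varsigma l$.

Define $\chi=-\varsigma/\nu(\{c_3\})$ if $X\in I_1$ and $(L,V)=(1,c_3)$. For $X\in I_3$, define
$$\chi=d(X)+h_1\big(\mathbf 1_{\{V=c_3\}}-\psi(X)\big)+h_2\big(L-\tfrac1{10}\big)\mathbf 1_{\{V=c_3\}}.$$
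Let $\chi=0$ otherwise. Then $\mathbb E[\chi\mid X]=d(X)$. Choose $h_1$ so that $\chi$ has mean zero on $\{(L,V)=(0,c_2)\}$. Then choose $h_2$ so that it has mean zero on $\{(L,V)=(0,c_3)\}$. Both constants are $O(T)$, so $\chi=O(T)$. The only other value of $(L,V)$ at which $\chi$ can be nonzero is $(1,c_3)$, and $\mathbb E\chi=0$. Hence $\mathbb E[\chi\mid L,V]=0$.

Generate $\omega\in\{0,2\}$ with
$$\mathbb E[\omega\mid X,L,V,J]=(1+\chi)\,\frac{\omega_J(X)}{1+d(X)},$$
which lies in $[0,2]$ for small $T$. Then $\mathbb E[\omega\mid L,V]=1$, so $\omega$ is uniform and independent of $(L,V)$. Also $\mathbb E[\omega\mid X,J]=\omega_J(X)$, as required.

Apply Lemma 1 conditionally on $J$, with $q=e^{-x}$. For $J=0$, all three coordinates of $R$ are nondecreasing, so profit is at most $\pi_0+\varepsilon p$. For $J=1$, $R_3$ rises to $\varepsilon pq_2$ and then drops to zero. Taking
$$\Gamma(q)=R_1(q)+R_2(q)+\sup_{q'\le q}R_3(q')$$
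bounds profit by $\pi_0+\varepsilon pq_2$.

Both bounds are attained by selling $\{1,2\}$ at price $\pi_0$ and, separately, good 3 at price $\varepsilon p$. This mechanism withholds good 3 only when it is worthless. We have thus constructed an outcome with consumer surplus
$$\bar\mu-\pi_0-\varepsilon\big(q_1+\Xi/\delta+q_1-q_2\big).$$
By (10), (11) and Lemma 5, for small $\varepsilon$ this exceeds the consumer surplus of every pure bundling outcome. ∎
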